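\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal{P}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{A short proof of the existence theorem for\\
polyhedral convex set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
L\"ohne proved that a feasible polyhedral convex set optimization problem has
a solution exactly when the origin is a minimizer of its homogeneous problem,
and he gave five further equivalent conditions. We give a simpler proof of the
full result. Once the right-hand side of the underlying inequality system is
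allowed to vary, one cycle of three short implications yields the equivalences
as well as the points and the directions of a solution. The only tool is the
Minkowski--Weyl theorem. Linear programming duality and the description of the
recession cone of the upper image, which the original proof needs in addition,
are not used.
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a \emph{polyhedral convex} mapping, by
which we mean that
$$\gr F:=\{(x,y)\in\R^n\times\R^q \mid y\in F(x)\}$$
is the solution set of finitely many affine inequalities. Given a polyhedral
convex cone $C\subseteq\R^q$, put $F_C(x):=F(x)+C$. In the \emph{polyhedral
convex set optimization problem}
\begin{equation}\label{P}\tag{P}
  \min F_C(x)\ \text{ s.t. }\ x\in\R^n,
\end{equation}
values are compared by inclusion, and the larger set is the better one. The
problem is \emph{feasible} if $\dom F:=\{x\mid F(x)\neq\emptyset\}$ is
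nonempty.

Solutions are understood in the sense of the complete lattice approach
\cite{Survey,HeydeLoehne}. They consist of finitely many minimizing points and
directions whose values generate the infimum. L\"ohne and Schrage
\cite{LoehneSchrage} showed that feasible bounded problems have solutions, and
Wei{\ss}ing \cite{Weissing} characterized the solvable vector linear programs.
Examples of Hey and L\"ohne \cite{HeyLoehne} show that his criterion does not
carry over to \eqref{P}. The general question was settled by L\"ohne
\cite[Proposition 3.2 and Theorem 3.3]{Existence}, for a solution concept that
he attributes to Hamel and Heyde. The later articles
\cite{Natural,Method,Decision} contain reformulations and algorithms, but their
existence criteria rely on \cite{Existence}. We know of no other proof of the
full result.

The proof in \cite{Existence} goes from the homogeneous problem to a
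homogeneous linear program, by duality to a family of linear programs, from
these to minimizers, and back to the homogeneous problem. It then builds a
solution from generators of the upper image. This requires the recession cone
of the upper image to be identified with the upper image of the homogeneous
problem. Two observations shorten the argument. First, the existence criterion
can be written as an implication between linear inequalities, and in this form
it excludes improving rays in all the linear programs at once, whatever their
right-hand sides. So the passage through the homogeneous program and the dual
programs can be dropped. Secondly, if we take generators of the graph rather
than of the upper image, each one already comes with a value in which it lies.
So the recession cone of the upper image is not needed either.

Our contribution is this shorter route, and its ingredients have the following
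origins. The linear program, which is part of the statement, and the exchange
argument in (c)~$\Rightarrow$~(a) below are from
\cite[Proposition 2.3]{Existence}. The plan of covering generators by values
of minimizers is taken from the same article. Condition \eqref{star} below is
L\"ohne's criterion in terms of the natural ordering cone \cite{Natural}, see
\cite[Theorem 5.3]{Method} and \cite[Proposition 4.2]{Decision}. There it is
derived from the existence theorem, whereas we use it to prove that theorem.
The translation step in (a)~$\Rightarrow$~(b) is close to
\cite[Proposition 5.3]{Natural}. The step (b)~$\Rightarrow$~(c) combines a
recession computation as in \cite[Proposition 5.1]{Decision} with the textbook
argument for attainment in linear programming.

\section{The case of a single point}\label{sec:point}

In this section \eqref{P} is feasible, and we ask when a given point lies in a
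value that cannot be enlarged. We write $\conv$ for the convex hull and
$\cone$ for the set of nonnegative linear combinations, with
$\cone\emptyset=\{0\}$. The recession cone of a nonempty polyhedron $Z$ is
denoted by $0^+Z$. We use one classical result.

\begin{thm}[{Minkowski--Weyl, \cite[Corollary 7.1b and Section 8.2]{Schrijver}}]
\label{mw}
A nonempty set $Z\subseteq\R^d$ has the form $\{z\mid Nz\geq h\}$ if and only
if $Z=\conv V+\cone D$ for finite sets $V$ and $D$. In this case
$0^+Z=\cone D=\{z\mid Nz\geq0\}$.
\end{thm}

In particular, $\gr F_C=\gr F+(\{0\}\times C)$ is a polyhedron with recession
cone $0^+\gr F+(\{0\}\times C)$. Fix any system $Ax+By\geq b$ of $m$
inequalities that describes $\gr F_C$, and let $A_i$ and $B_i$ be the rows of
$A$ and $B$. For an arbitrary right-hand side $r\in\R^m$ put
$$\Phi_r(x):=\{y\in\R^q\mid Ax+By\geq r\}.$$
With the \emph{recession mapping} $0^+F$ given by $\gr 0^+F=0^+\gr F$, and
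$0^+F_C$ defined likewise, we have
\begin{equation}\label{dict}
  \Phi_b(x)=F(x)+C,\qquad \Phi_0(x)=(0^+F_C)(x)=(0^+F)(x)+C.
\end{equation}
Adding inequalities gives
\begin{equation}\label{add}
  \Phi_r(x)+\Phi_0(u)\subseteq\Phi_r(x+u).
\end{equation}
We call a value of $\Phi_r$ \emph{maximal} if it is nonempty and is not a
proper subset of another value of $\Phi_r$. For $\bar y\in\R^q$ consider the
linear program
\begin{equation}\label{LP}\tag{LP($r,\bar y$)}
  \min\ \sum_{i=1}^m B_iy^i\quad\text{s.t.}\quad
  \bar y,y^1,\dots,y^m\in\Phi_r(x)
\end{equation}
in the variables $x,y^1,\dots,y^m$. Finally, consider the condition that, for
all $u\in\R^n$ and $v\in\R^q$,
\begin{equation}\label{star}\tag{$*$}
  0,v\in\Phi_0(u)\quad\Longrightarrow\quad Bv\geq0.
\end{equation}
It involves neither $r$ nor $\bar y$.

\begin{prop}\label{key}
Let $r\in\R^m$, and let $\bar y$ belong to some value of $\Phi_r$. Then the
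following statements are equivalent.
\begin{enumerate}[(a)]
  \item $\bar y$ belongs to a maximal value of $\Phi_r$.
  \item Condition \eqref{star} holds.
  \item \eqref{LP} has an optimal solution.
\end{enumerate}
\end{prop}

\begin{proof}
(a) $\Rightarrow$ (b): Let $Y=\Phi_r(\bar x)$ be maximal and let
$0,v\in\Phi_0(u)$. By \eqref{add}, the value $\Phi_r(\bar x+u)$ contains both
$Y$ and $Y+v$. By maximality it equals $Y$, so $Y+v\subseteq Y$. Each $B_i$ is
bounded below on the nonempty set $Y$, hence $B_iv\geq0$.

(b) $\Rightarrow$ (c): The feasible set contains a point
$(x,\bar y,\dots,\bar y)$, so it equals $\conv V+\cone D$ as in
Theorem~\ref{mw}. Every $(u,v^1,\dots,v^m)\in D$ satisfies the homogeneous
constraints $0,v^1,\dots,v^m\in\Phi_0(u)$, and \eqref{star} gives
$\sum_iB_iv^i\geq0$. Hence a best point of the finite set $V$ is optimal.

(c) $\Rightarrow$ (a): Let $(\bar x,y^1,\dots,y^m)$ be optimal, and suppose
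that $y\in\Phi_r(x)\supseteq\Phi_r(\bar x)$. For any one index $i$, replacing
$\bar x$ by $x$ and $y^i$ by $y$ preserves feasibility. Therefore
$B_iy\geq B_iy^i\geq r_i-A_i\bar x$ for every $i$, that is,
$y\in\Phi_r(\bar x)$. Thus $\Phi_r(\bar x)$, which contains $\bar y$, is
maximal.
\end{proof}

\section{The general case}

We recall the solution concept of \cite{Existence}. The \emph{upper image} of
\eqref{P} is $\PP:=\bigcup_{x\in\R^n}F_C(x)$. A \emph{minimizer} of \eqref{P}
is a point $x$ for which $F_C(x)$ is a maximal value of $F_C$. Minimizers of
the \emph{homogeneous problem}
\begin{equation}\label{Phom}\tag{P$_{\mathrm{hom}}$}
  \min\,(0^+F_C)(x)\ \text{ s.t. }\ x\in\R^n
\end{equation}
are defined in the same way, and the nonzero ones are the \emph{minimizing
directions} of \eqref{P}. A \emph{solution} $(\bar S,\hat S)$ consists of a
nonempty finite set $\bar S$ of minimizers and a finite set $\hat S$ of
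minimizing directions such that
$$\PP=C+\conv\bigcup_{x\in\bar S}F(x)+\cone\bigcup_{u\in\hat S}(0^+F)(u).$$
Since $\emptyset\neq\bar S\subseteq\dom F$, only a feasible problem can have a
solution. For such a problem, \eqref{dict} and $C+C=C$ turn the last equation
into
\begin{equation}\label{inf}
  \PP=\conv\bigcup_{x\in\bar S}\Phi_b(x)+\cone\bigcup_{u\in\hat S}\Phi_0(u).
\end{equation}
The programs called LP($\bar y$) and LP$_{\mathrm{hom}}$ in \cite{Existence}
are our LP($b,\bar y$) and LP($0,0$).

\begin{thm}[{L\"ohne \cite[Proposition 3.2 and Theorem 3.3]{Existence}}]
\label{main}
For a feasible problem \eqref{P}, the following conditions are equivalent.
\begin{enumerate}[(i)]
  \item Some $\bar y\in\PP$ lies in $F_C(\bar x)$ for a minimizer $\bar x$
        of \eqref{P}.
  \item Every $\bar y\in\PP$ lies in $F_C(\bar x)$ for some minimizer
        $\bar x$ of \eqref{P}.
  \item $\mathrm{LP}(b,\bar y)$ has an optimal solution for some
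        $\bar y\in\PP$.
  \item $\mathrm{LP}(b,\bar y)$ has an optimal solution for every
        $\bar y\in\PP$.
  \item $\mathrm{LP}(0,0)$ has an optimal solution.
  \item The origin is a minimizer of \eqref{Phom}.
\end{enumerate}
Problem \eqref{P} has a solution if and only if it is feasible and these
conditions hold.
\end{thm}

\begin{proof}
Let \eqref{P} be feasible, so that $\PP\neq\emptyset$. Each of the six
conditions is equivalent to \eqref{star}. For (i)--(iv) this is
Proposition~\ref{key} with $r=b$, and for (v) it is Proposition~\ref{key} with
$r=0$ and $\bar y=0$. As for (vi), condition \eqref{star} says that every
value of $\Phi_0$ containing $0$ is a subset of $\Phi_0(0)$. By \eqref{add},
the values containing $0$ are exactly those containing $\Phi_0(0)$, so this
means that $\Phi_0(0)$ is maximal.

A solution contains a minimizer, which gives (i). Conversely, assume
\eqref{star} and write $\gr F_C=\conv V+\cone D$ as in Theorem~\ref{mw}. Then
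$y\in\Phi_b(x)$ for $(x,y)\in V$, and $v\in\Phi_0(u)$ for $(u,v)\in D$. By
Proposition~\ref{key} we can choose a maximal value $\Phi_b(\bar x)\ni y$ for
each of these $y$, and a maximal value $\Phi_0(\hat u)\ni v$ for each of these
$v$. Collect the points $\bar x$ in $\bar S$ and the points $\hat u$ in
$\hat S$.

Since $\PP$ is the projection of $\conv V+\cone D$ to $\R^q$, the inclusion
$\subseteq$ holds in \eqref{inf}. The inclusion $\supseteq$ holds because a
convex combination of solutions of $Ax+By\geq b$, plus a nonnegative
combination of solutions of $Ax+By\geq0$, solves $Ax+By\geq b$. Finally, by
\eqref{add} the first summand in \eqref{inf} absorbs the convex cone
$\Phi_0(0)$. Hence \eqref{inf} remains true if $0$ is removed from $\hat S$,
and $(\bar S,\hat S\setminus\{0\})$ is a solution.
\end{proof}

The two special cases treated in \cite{Existence} can also be read off from
\eqref{star}.

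\begin{cor}[{\cite[Corollary 4.5]{LoehneSchrage}}]
Let \eqref{P} be feasible and bounded, that is,
$\emptyset\neq\PP\subseteq\ell+C$ for some $\ell\in\R^q$. Then \eqref{P} has a
solution with $\hat S=\emptyset$.
\end{cor}

\begin{proof}
Since $C\subseteq\Phi_0(0)$, we have $By\geq B\ell$ for all $y\in\PP$. By
\eqref{add}, every $v\in\Phi_0(u)$ satisfies $\PP+v\subseteq\PP$, and hence
$Bv\geq0$. So \eqref{star} holds. Moreover, the second summand in \eqref{inf}
lies in $\Phi_0(0)$ and is absorbed by the first.
\end{proof}

\begin{cor}[{\cite[Theorem 4.1]{Weissing}}]\label{vlp}
Let \eqref{P} be a vector linear program, that is, $F(x)=\{Mx\}$ on a nonempty
polyhedron $X\subseteq\R^n$ and $F(x)=\emptyset$ elsewhere, where
$M\in\R^{q\times n}$. Then \eqref{P} has a solution if and only if
$0^+\PP\cap(-0^+\PP)\cap(-C)\subseteq C$.
\end{cor}

\begin{proof}
Here $\Phi_0(u)=Mu+C$ for $u\in0^+X$, and $\Phi_0(u)=\emptyset$ otherwise. So
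\eqref{star} reads $M(0^+X)\cap(-C)\subseteq C$. As $C$ is a convex cone, we
obtain an equivalent condition on replacing $M(0^+X)$ by $M(0^+X)+C=0^+\PP$.
It remains to note that $-C\subseteq-0^+\PP$.
\end{proof}

Our last example shows that the finite generation of polyhedra cannot be
avoided. It is what remains of Theorem~\ref{main} when minimality is automatic.

\begin{ex}
In Corollary~\ref{vlp}, let $q=n$ and $C=\{0\}$, and let $M$ be the identity
matrix. All nonempty values of $\Phi_b$ and $\Phi_0$ are singletons, so they
are maximal and (vi) holds. Equation \eqref{inf} becomes
$X=\conv\bar S+\cone\hat S$. Thus every proof of Theorem~\ref{main} shows in
particular that a nonempty polyhedron is generated by finitely many points and
directions.
\end{ex}

\end{document}
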